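\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{examplecontinued}{Example 1}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries When Is Log-Odds Pooling Bayesian?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to combine repeated probability reports is to average their log odds and multiply by a weight. Each output of this rule, taken alone, has a Bayesian explanation. We ask when a single experiment explains all of its outputs at all sample sizes. For agents that never rule out an answer, we find every solution, with no distributional or moment assumptions. Reports must be identical, independent given the answer and a hidden context, Gaussian, or produced by a new fourth mechanism that counts Poisson-distributed arguments. The weights form a two-parameter family, in which the familiar formula $T/(1+(T-1)\rho)$ is averaged over a log-uniform $\rho$. Hence the weight either equals the number of reports or stays bounded, and its values at two and three reports determine the rest. Fitted to two reports, the familiar formula is the lower envelope of the family, and its ceiling $1/\rho$ can be too low by a factor exponential in $1/\rho$. We also characterize the weights for agents with finitely many signals that may rule out answers. There, every finite list of weights is possible.
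\end{abstract}

\section{Introduction}

A language model that is asked the same question $T$ times returns $T$ probability assessments. These share the model's blind spots, so they should not be counted as independent evidence. A simple correction, familiar from human forecasting \citep{Satopaa2014}, is to average the reported log odds and multiply the average by a weight $\lambda_T$. The weight acts as an effective number of independent reports. We study which weights can be right, and for which agents.

\citet{SmolinWilder2026} provide a framework for this question. Their agent draws a signal about a rich state of the world and reports its posterior over a coarse answer. They show that one history of distinct reports is compatible with any aggregate that respects the answers those reports rule out. Log-odds pooling passes this test whatever its weight. They also give a Gaussian model in which pooling is optimal at every history, with
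\begin{align}
\lambda_T=\frac{T}{1+(T-1)\rho}.
\label{eq:kish}
\end{align}
The first result chooses a new experiment for each history, while the second exhibits one experiment that works for all of them. An observer who commits to a pooling rule needs the second kind of justification. Is the Gaussian model one of a vast number of such justifications, as the first result might suggest, or is it essentially the only one?

We show that, apart from the extremes of independent and identical reports, there is exactly one other. Our first result, Theorem~\ref{thm:weights}, describes the weights. If the agent never rules out an answer and pooling is optimal for all large $T$, then $\lambda_T$ is either \eqref{eq:kish} or the average of \eqref{eq:kish} over a log-uniform distribution of $\rho$. A fixed extremizing factor is therefore impossible, as is growth like $\sqrt T$ or $\log T$. The extra parameter can matter a great deal. If two reports are worth $1.9$ independent ones, formula \eqref{eq:kish} says that infinitely many are worth $19$. The true range runs from $19$ to about $76{,}000$.

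Theorem~\ref{thm:agents} then identifies all the agents, for any finite number of answers. The new ones are \emph{counting agents}. Each run of such an agent turns up Poisson numbers of arguments, each argument supports some set of answers, and all arguments have the same strength. The state determines how easy each kind of argument is to find. Optimality of pooling thus restricts the shape of the report distribution at a fixed state, which Bayesian updating alone leaves free.

Finally, Theorem~\ref{thm:exclusions} shows that this rigidity depends on the absence of zero probabilities. For agents with finitely many signals that may rule out answers, the possible weights are exactly the normalized log ratios of two moment sequences. These include $\sqrt T$ and $\log_2(T+1)$, and their first $n$ terms after $\lambda_1=1$ are arbitrary for every $n$.

\subsection{Related Literature}

\paragraph{Bayesian Foundations of Pooling.}
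\citet{Genest1984} characterizes logarithmic pooling axiomatically. Our question belongs instead to the program of \citet{Dawid1995}, who study which joint distributions of a given panel's calibrated opinions cohere with the linear, harmonic, and logarithmic pools. We ask for coherence along an unbounded sequence of exchangeable reports, and this makes a full classification possible. Gaussian justifications of pooling go back to \citet{French1981}. \citet{Kahn2004} derives \eqref{eq:kish} for exchangeable experts, and \citet{SmolinWilder2026} derive it for repeated reasoning. \citet{Tammet2026} match several rules for two reports to mechanisms that make them exact. These models give sufficient conditions, and our main contribution is the converse.

The closest precursor of counting agents is the gamma--Poisson example of \citet{Lichtendahl2017}. There the event is that a future count equals zero, and the aggregate is linear in log probabilities rather than log odds. Its logarithmic coefficients come from the same conjugacy as ours.

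\paragraph{Effective Sample Size.}
Formula \eqref{eq:kish} is also the design-effect correction of \citet{Kish1965}. \citet{BayYearick2026} use it, with its ceiling $1/\rho$, for repeated sampling from language models. \citet{Bara2026} derives it in a Gaussian model of shared evidence and cautions that it need not be Bayes-optimal elsewhere. We determine what can replace it as a pooling weight. Robust aggregation \citep{Arieli2018,Chen2026} has a different goal, namely small worst-case loss over a class of experiments.

\paragraph{Characterization Theorems.}
\citet{DiaconisYlvisaker1979} characterize conjugate priors by linearity of posterior means. \citet{Bartlett2013} characterize the families in which minimax prediction does not depend on the horizon. Like the latter, we turn an identity that holds at every sample size into a differential equation. Both papers start from an exponential family, whereas here the likelihood and the prior are both unrestricted. We identify the prior through an integration-by-parts identity of the kind used by \citet{Stein1981}.

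\section{Model}\label{sec:model}

We use the model of \citet{SmolinWilder2026} for one prompt, allowing standard Borel spaces of states and signals so as to include their Gaussian specification. A state $\omega\in\Omega$ is drawn from a prior. It determines the correct answer $Y(\omega)$ in a finite set $\Y$ with $|\Y|\geq2$. The prior distribution $\nu_0$ of $Y$ has full support. Given $\omega$, repeated runs produce i.i.d.\ signals $s_1,s_2,\dots$, and run $i$ reports
\[
\nu_i=\Pr(Y=\cdot\mid s_i).
\]
An \emph{agent} consists of the prior, the map $Y$, and the signal distributions. Two agents are \emph{equivalent} if they induce the same distribution of $(Y,\nu_1,\nu_2,\dots)$. Until Section~\ref{sec:exclusions} we maintain the following.

\begin{assumption}[Interior Reports]\label{ass:interior}
The report $\nu_1$ has full support almost surely, and $\Pr(\nu_1\neq\nu_0)>0$.
\end{assumption}

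The Bayesian aggregate of $T$ reports is $\nu^T=\Pr(Y=\cdot\mid\nu_1,\dots,\nu_T)$. We say that \emph{pooling is optimal at $T$ with weight} $\lambda_T\in\RR$ if, for some nonrandom $k_T\in\RR^\Y$, almost surely
\begin{align}
\log\frac{\nu^T(y)}{\nu^T(z)}
=k_T(y)-k_T(z)+\lambda_T\cdot\frac1T\sum_{i=1}^T\log\frac{\nu_i(y)}{\nu_i(z)}
\qquad\forall\,y,z\in\Y.
\label{eq:pool}
\end{align}
The weight is unique when it exists, since the average log odds are not all constant. Pooling is always optimal at $T=1$, with $\lambda_1=1$.

Let $V=\{x\in\RR^\Y:\sum_yx(y)=0\}$, let $\Pi$ be the orthogonal projection onto $V$, and let $(e_y)$ be the standard basis of $\RR^\Y$. The \emph{evidence} in report $i$ is $x_i=\Pi\log(\nu_i/\nu_0)$, with the ratio and logarithm taken coordinatewise. It determines the report.

\begin{remark}[Scope]
For a binary question, \eqref{eq:pool} is the general affine log-odds rule of \citet{SmolinWilder2026}. With more answers they also allow a matrix of weights. We treat the scalar case, which is temperature scaling of the average logits with an arbitrary bias.
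\end{remark}

\section{Plausible Pooling Weights}\label{sec:weights}

We begin with the observer's choice of weights. Fix $T_0\geq1$. A sequence $(\lambda_T)_{T\geq T_0}$ is \emph{Bayes-plausible} if there is one agent for which pooling is optimal with weight $\lambda_T$ at every $T\geq T_0$.

\begin{theorem}[Plausible Weights]\label{thm:weights}
A sequence $(\lambda_T)_{T\geq T_0}$ is Bayes-plausible if and only if
\begin{align}
\lambda_T=\EE\left[\frac{T}{1+(T-1)\varrho}\right],
\label{eq:weights}
\end{align}
where either $\varrho$ is a constant in $[0,1]$, or $\log\varrho$ is uniform on $[\log\underline\rho,\log\overline\rho]$ for some $0<\underline\rho<\overline\rho<1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

In the second case, putting $\beta=1/\overline\rho-1$ and $\beta'=1/\underline\rho-1$ gives
\begin{align}
\lambda_T=\frac Tc\log\frac{T+\beta'}{T+\beta},
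\qquad
c=\log\frac{1+\beta'}{1+\beta},
\qquad 0<\beta<\beta'.
\label{eq:log}
\end{align}

The restriction arises because the aggregate likelihood ratio is a martingale. When a report arrives, the pool adds its evidence and discounts all earlier evidence, and these changes must offset each other in conditional expectation. We expand this requirement in powers of $1/T$. The term of order $T^{-2}$ constrains the prior. The term of order $T^{-3}$ forces the third cumulant of the log odds in a state to be an affine function of their mean. A zero slope leads to \eqref{eq:kish}, and a slope $c^2>0$ leads to \eqref{eq:log}.

The theorem tells an observer how far weights fitted on small samples can be extrapolated. Write $\lambda_\infty=\lim_T\lambda_T$.

\begin{corollary}[Extrapolation]\label{cor:extrapolation}
Fix $\lambda_2\in(1,2)$ and let $\rho=2/\lambda_2-1$. Among the Bayes-plausible sequences $(\lambda_T)_{T\geq1}$ with this value of $\lambda_2$:
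\begin{enumerate}
\item[(i)] $\lambda_3$ determines the whole sequence;
\item[(ii)] $\lambda_T\geq T/(1+(T-1)\rho)$ for every $T$;
\item[(iii)] the possible values of $\lambda_\infty$ form the interval $[1/\rho,\Lambda)$, where $\Lambda=\beta^*/\log(1+\beta^*)$ and $\beta^*>0$ solves $\log(1+\beta^*)=(1+\rho)\log(1+\beta^*/2)$.
\end{enumerate}
As $\rho\to0$, we have $\Lambda\sim\rho\,2^{1+1/\rho}/\log2$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

\begin{example}\label{ex:running}
Let $\Y=\{0,1\}$ with a uniform prior. Each run finds independent Poisson numbers of arguments for the two answers, at rates that are part of the state. Given $Y$, the rates are independent and exponentially distributed, with mean $1$ for the correct answer and $1/17$ for the other. Suppose $T$ runs find $n_y$ arguments for answer $y$ in total. Integrating out the rates gives the posterior odds
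\[
\frac{\nu^T(1)}{\nu^T(0)}=\left(\frac{T+17}{T+1}\right)^{n_1-n_0}.
\]
A single run with a net count of $-1$, $0$, or $1$ thus reports $0.1$, $0.5$, or $0.9$. Pooling is optimal at every $T$, with $\varrho$ log-uniform on $[1/18,1/2]$. Here $\lambda_2\approx1.68$, from which \eqref{eq:kish} predicts a ceiling of $5.25$. The actual ceiling is $16/\log9\approx7.28$.
\end{example}

\section{Plausible Reasoning Processes}\label{sec:agents}

We next ask what optimality of pooling reveals about the agent. Consider four kinds of agents.

\paragraph{Deterministic agents.} The report is almost surely a function of the state.

\paragraph{Independent agents.} The state is $(Y,\vartheta)$. The hidden context $\vartheta$ is a random distribution over interior beliefs, has mean $\nu_0$ in every realization, and is independent of $Y$. Each signal is a belief drawn from $\frac{\nu(Y)}{\nu_0(Y)}\vartheta(d\nu)$. When $\vartheta$ is nonrandom, this is ordinary conditional independence given the answer.

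\paragraph{Gaussian agents.} Fix $\rho\in(0,1)$. Let $G$ be a random positive semidefinite $\Y\times\Y$ matrix with $G\one=0$, independent of $Y$, and put $h_y(G)=\Pi(Ge_y-\frac12\diag G)$. The state is $(Y,G,\varepsilon_0)$, and
\[
s_i=h_Y(G)+\sqrt\rho\,\varepsilon_0+\sqrt{1-\rho}\,\varepsilon_i,
\]
where $\varepsilon_0,\varepsilon_1,\dots$ are i.i.d.\ $N(0,G)$ given $(Y,G)$. When $G$ is nonrandom and nonsingular on $V$, this is the homogeneous Gaussian model of \citet{SmolinWilder2026}.

\paragraph{Counting agents.} Let $\A$ be the family of nonempty proper subsets of $\Y$. The state is $(Y,r)$ with $r\in\RR_+^\A$. A signal is a vector of independent counts $N_A\sim\mathrm{Poisson}(r_A)$, where $N_A$ is the number of arguments found for the claim $Y\in A$. To specify the prior, fix $0<\beta<\beta'$ and put
\[
B_y(r)=\beta\sum_{A\ni y}r_A+\beta'\sum_{A\not\ni y}r_A,
\qquad
r^u=\bigl(r_Ae^{\ip{\one_A}{u}}\bigr)_{A\in\A}\quad(u\in V).
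\]
Call a measure $H$ on $\RR_+^\A$ \emph{homogeneous} if, for some $\sigma\in\RR^\Y$,
\begin{align}
\int f(r^u)\,H(dr)=e^{-\ip{\sigma}{u}}\int f(r)\,H(dr)
\qquad\text{for all }u\in V\text{ and measurable }f\geq0.
\label{eq:homogeneous}
\end{align}
Given $Y=y$, the rates have distribution $Z_y^{-1}e^{-B_y(r)}H(dr)$, where $H$ is homogeneous and $Z_y\in(0,\infty)$ is a normalizing constant. The leading case is $H(dr)=\prod_Ar_A^{k_A-1}dr_A$ with $k_A>0$. The rates are then independent gamma variables, and arguments for a claim are on average $\beta'/\beta$ times as plentiful when it is true.

\begin{theorem}[Agents with Optimal Pooling]\label{thm:agents}
The following are equivalent:
\begin{enumerate}
\item[(i)] pooling is optimal at every sufficiently large $T$;
\item[(ii)] pooling is optimal at every $T$;
\item[(iii)] the agent is equivalent to a deterministic, independent, Gaussian, or counting agent.
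\end{enumerate}
The weights in the four cases are $1$, $T$, \eqref{eq:kish}, and \eqref{eq:log}, respectively.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:sufficiency}--\ref{app:prior}.
\end{proof}

The proof explains why arguments support sets of answers. It shows that an elementary jump of the evidence can change the log odds of any two answers only by $0$ or $\pm c$. Up to an additive constant, a vector with this property is $c\one_A$ for some set $A$.

The theorem can be checked against the reports from a single question. If the optimal weights are neither $1$ nor $T$, then in almost every state the log odds of any two answers are normal, or are a shifted multiple of the difference of two independent Poisson variables. Degenerate cases are allowed. The theorem also settles the finite model in which \citet{SmolinWilder2026} state their main results.

\begin{corollary}[Discrete Agents]\label{cor:finite}
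Suppose the signal space is finite or the state space is countable. Then pooling is optimal at all large $T$ if and only if the agent is equivalent to a deterministic or independent agent.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

\begin{examplecontinued}[ctd.]
The agent is a counting agent with $\beta=1$, $\beta'=17$, and $H$ equal to Lebesgue measure. By Theorem~\ref{thm:agents} and Corollary~\ref{cor:extrapolation}, any other agent with the same weights is also equivalent to a counting agent. By Corollary~\ref{cor:finite}, none has finitely many signals.
\end{examplecontinued}

\section{Pooling with Hard Exclusions}\label{sec:exclusions}

We now drop Assumption~\ref{ass:interior} and let reports assign probability zero to some answers. Following \citet{SmolinWilder2026}, the pool is then supported on the answers that no report excludes, and \eqref{eq:pool} is required for those answers. Call $(\lambda_T)_{T\geq1}$ \emph{plausible with exclusions} if pooling with these weights is optimal at every $T$ for some agent that has finitely many signals and makes at least two distinct interior reports with positive probability. The last condition ensures that the weights are identified.

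\begin{theorem}[Plausible Weights with Exclusions]\label{thm:exclusions}
A sequence $(\lambda_T)_{T\geq1}$ is plausible with exclusions if and only if there are $[0,1]$-valued random variables $U,W$ with $\EE U>\EE W>0$ and
\begin{align}
\lambda_T=\frac{\log\bigl(\EE[U^T]/\EE[W^T]\bigr)}{\log(\EE U/\EE W)}
\qquad\forall\,T\geq1.
\label{eq:moments}
\end{align}
The state space can be taken finite if and only if $U$ and $W$ can be taken finitely supported. Every finite list of real numbers $\lambda_2,\dots,\lambda_n$ occurs with a finite state space.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exclusions}.
\end{proof}

The agent that attains \eqref{eq:moments} has a fixed hunch. In each run it either repeats the hunch or discovers the answer, and the chance of discovery depends on whether the hunch is right. A long run without a discovery is then evidence in its own right. Taking $U=1$ and $W$ uniform gives $\lambda_T=\log_2(T+1)$. Taking $U=1$ and $-\log W$ positive stable of index $1/2$ gives $\lambda_T=\sqrt T$.

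\begin{remark}[Fixed Extremization]
Even these agents cannot justify a constant weight $\lambda\neq1$ for all large $T$. If $\EE[U^T]/\EE[W^T]$ is eventually constant, uniqueness in the moment problem on $[0,1]$ makes the laws of $U$ and $W$ proportional on $(0,1]$. The ratio then takes the same value at $T=1$.
\end{remark}

\begin{examplecontinued}[ctd.]
With exclusions, four signals suffice to produce the weights of the example. Let $U=1$. Let $-\log W$ be the sum of a $\mathrm{Poisson}(16)$ number of independent exponential variables, each with its own rate drawn uniformly from $[1,17]$. Then
\[
-\log\EE[W^T]=\int_1^{17}\frac{T}{T+t}\,dt=T\log\frac{T+17}{T+1}.
\]
\end{examplecontinued}

\section{Future Directions}

We have not classified matrix-valued weights for three or more answers. That problem has further solutions, since a two-part question can be answered by agents of different kinds working on the two parts. It would be useful to know whether every solution is assembled from the four kinds found here.

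A second question concerns approximate optimality. The distributional restrictions enter our expansion at order $T^{-3}$, so they need not hold for agents whose aggregates are merely close to a pool. A quantitative version of Theorem~\ref{thm:agents} would relate the loss from pooling to observable departures from the Gaussian and Poisson shapes.

A third question is empirical. Fitting $\lambda_2$ and $\lambda_3$ on questions with known answers predicts every later weight, and so gives a direct test of \eqref{eq:log} against \eqref{eq:kish}.

\appendix
\section{Proofs}

Write $P_y$ and $\EE_y$ for probability and expectation given $Y=y$, and let $\F_T=\sigma(\nu_1,\dots,\nu_T)$. Let $\theta$ be the distribution of $x_1$ given $\omega$. It is the almost sure limit of the empirical distributions, so we may take it to be $\F_\infty$-measurable. For an ordered pair of answers $(y,z)$, put
\[
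v=e_y-e_z,\qquad
\xi_i=\ip{v}{x_i},\qquad
S_T=\sum_{i\leq T}\xi_i,\qquad
M(t)=\int e^{t\ip vx}\,\theta(dx),
\]
and let $\kappa_j$ be the $j$th cumulant of $\xi_1$ given $\omega$, when it exists.

On $\F_1$ we have $dP_y/dP_z=e^{\xi_1}$. Call the pair \emph{informative} if $\xi_1$ is not almost surely zero. Such a pair exists by Assumption~\ref{ass:interior}. For it, $\xi_1$ is nonconstant, and Jensen's inequality gives
\begin{align}
-\infty\leq\EE_z\xi_1<0<\EE_y\xi_1\leq\infty.
\label{eq:drift}
\end{align}
Put $b_T=\lambda_T/T$. Pooling is optimal at $T$ exactly when every pair has a constant $a_T$ with
\begin{align}
L_T:=\frac{dP_y}{dP_z}\Big|_{\F_T}=\exp(a_T+b_TS_T).
\label{eq:LR}
\end{align}
Interchanging $y$ and $z$ reverses the signs of $\xi_i$ and $a_T$.

\subsection{Proof of Theorem~\ref{thm:agents}: Sufficiency}\label{app:sufficiency}

We show that (iii) implies (ii), with the stated weights. For a deterministic agent, all reports coincide and $\nu^T=\nu_1$. For an independent agent, the likelihood ratio of $T$ signals given $\vartheta$ is $\prod_i\frac{s_i(y)\nu_0(z)}{s_i(z)\nu_0(y)}$. It does not involve $\vartheta$, which is independent of $Y$. Hence $\nu_i=s_i$ and $L_T=e^{S_T}$.

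For a Gaussian agent, note that
\begin{align}
h_y(G)-h_z(G)=Gv,\qquad \ip{v}{h_z(G)}=-\tfrac12\ip{v}{Gv}.
\label{eq:h}
\end{align}
Let $b=1/(1+(T-1)\rho)$ and condition on $G$. The covariance of each $s_i$ with $b\sum_{j\leq T}\ip v{s_j}$ is $Gv$. By \eqref{eq:h}, the variable $\exp(b\sum_{j\leq T}\ip v{s_j})$ has $P_z$-mean one, and weighting by it shifts each mean from $h_z(G)$ to $h_y(G)$. It is therefore the likelihood ratio of the signals, whatever the value of $G$. Thus $x_i=s_i$ and $b_T=b$.

For a counting agent, let $n_A$ be the total counts over $T$ runs and let $n(y)=\sum_{A\ni y}n_A$. Up to a factor that does not depend on $y$, the probability of the signals given $Y=y$ is $Z_y^{-1}\int f_y\,dH$, where
\[
f_y(r)=e^{-B_y(r)}\prod_Ar_A^{n_A}e^{-Tr_A}.
\]
Put $q_T=\log\frac{T+\beta'}{T+\beta}$. Then $f_y(r^{q_Tv})=e^{q_T(n(y)-n(z))}f_z(r)$. By \eqref{eq:homogeneous},
\begin{align}
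\Pr(Y=y\mid s_1,\dots,s_T)\propto\frac{\nu_0(y)}{Z_y}\exp\bigl(q_T(\sigma(y)+n(y))\bigr).
\label{eq:softmax}
\end{align}
The case $T=1$ shows that a run's evidence is a constant vector plus $c\sum_AN_A\Pi\one_A$, with $c=q_1$. So \eqref{eq:softmax} is a function of the reports, equals $\nu^T$, and has the form \eqref{eq:pool} with $b_T=q_T/c$. \qed

\medskip
Clearly (ii) implies (i). In the next four subsections we assume \eqref{eq:LR} for all $T\geq T_0$, where $T_0\geq2$, and prove (iii).

\subsection{Growth of the Weights}

For $T\geq T_0$, define
\[
\alpha_T=a_T-a_{T+1},\qquad d_T=b_T-b_{T+1},\qquad \eta_T=\lambda_{T+1}-\lambda_T=b_{T+1}-Td_T.
\]
Since $(L_T)$ is a $P_z$-martingale,
\begin{align}
\EE_z\bigl[e^{b_{T+1}\xi_{T+1}}\mid\F_T\bigr]=\EE_z[M(b_{T+1})\mid\F_T]=e^{\alpha_T+d_TS_T}.
\label{eq:step}
\end{align}

\begin{lemma}[Dichotomy]\label{lem:growth}
Either the agent is equivalent to an independent agent, or all of the following hold.
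\begin{enumerate}
\item[(a)] For some $\epsilon>0$ and all $z$, $\EE_z\exp(-|x_1|^2/2+\epsilon|x_2|)<\infty$.
\item[(b)] $\eta_T\geq0$, $\lambda_T\to\lambda\in(0,\infty)$, and $d_T\sim\lambda/T^2$.
\item[(c)] On $\F_\infty$ the measures $P_y$ are equivalent, and $dP_y/dP_z$ is proportional to $e^{\lambda\kappa_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Unless stated otherwise, we work with an informative pair.

\emph{Step 1: $0<b_{T+1}\leq b_T\leq1$ for $T\geq T_0$.}
Suppose \eqref{eq:LR} holds at $n$ and $T$, where $1\leq n<T$. Write $M=M(b_T)$. Then $\EE_zM^T=e^{-a_T}<\infty$, and the martingale property gives
\[
\phi:=\EE_z[M^{T-n}\mid\F_n]=e^{a_n-a_T+(b_n-b_T)S_n}.
\]
By conditional independence given $\omega$,
\[
\Cov_z(\phi,e^{b_T\xi_n}\mid\F_{n-1})=\Cov_z(M^{T-n},M\mid\F_{n-1})\geq0.
\]
Suppose $b_T(b_n-b_T)<0$. The two variables on the left are then strictly monotone in $\xi_n$ in opposite directions, so $\xi_n$ is $P_z$-a.s.\ determined by $\F_{n-1}$. It is also independent of $\F_{n-1}$ given $\omega$, so all the $\xi_i$ coincide $P_z$-a.s. The martingale property then gives $L_T=L_n=L_1$. Hence $b_n=1/n$ and $b_T=1/T$, a contradiction. Thus $b_T(b_n-b_T)\geq0$.

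Taking $n=1$ gives $b_T\in[0,1]$, and $b_T\neq0$ because $P_y\neq P_z$ on $\F_1$. Taking consecutive sample sizes gives monotonicity. Let $b_\infty=\lim b_T$.

\emph{Step 2: if $b_\infty=1$, the agent is equivalent to an independent agent.}
Here $b_T=1$ for all $T\geq T_0$. For every pair, \eqref{eq:step} shows that $\EE_z[M(1)\mid\F_T]$ is constant, and so equals $\EE_zM(1)=1$. Letting $T\to\infty$ gives $M(1)=1$ $P_z$-a.s. Thus $a_T=0$ and $L_T=e^{S_T}$.

Fix $z$, let $\tau$ be the report distribution given $\omega$, and put $\vartheta(d\nu)=\frac{\nu_0(z)}{\nu(z)}\tau(d\nu)$. The identities $M(1)=1$ for the pairs $(y,z)$ say that $\vartheta$ is a probability measure with mean $\nu_0$. Consider the independent agent whose context has the $P_z$-law of $\vartheta$. It has the same report process given $Y=z$ and the same likelihood ratios, so it is equivalent to our agent. From now on, assume $b_\infty<1$.

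\emph{Step 3: if $d_n>0$ for some $n\geq T_0$, then (a) holds.}
By \eqref{eq:step}, $\EE_z[M(b_{n+1})M(-d_n)^n]=e^{\alpha_n}$. Since $M(-d_n)\leq1+M(-d_n)^n$ and $\EE_zM(b_{n+1})\leq1$, we get $\EE_z\exp(b_{n+1}\xi_1-d_n\xi_2)<\infty$. Also $\EE_ze^{d_n\xi_2}\leq1$, and $e^{-|x_1|^2/2}$ is at most a constant times $\min\{1,e^{b_{n+1}\xi_1}\}$. Therefore
\[
\EE_z\exp(-|x_1|^2/2+d_n|\xi_2|)<\infty.
\]
This holds for every pair. For fixed $z$ the vectors $e_y-e_z$ span $V$, so H\"older's inequality gives (a). In particular, $\theta$ almost surely has a finite exponential moment, and $S_T/T\to\kappa_1$ almost surely.

\emph{Step 4: $b_\infty=0$.}
Suppose $b_\infty\in(0,1)$. Since $\sum d_T<\infty$, we have $Td_T\to0$ along a subsequence. Along it, $d_TS_T\to0$ almost surely, either by Step 3 or because all the $d_T$ vanish. By dominated convergence and martingale convergence, $\EE_z[M(b_{T+1})\mid\F_T]\to M(b_\infty)$ in $L^1(P_z)$. So \eqref{eq:step} shows that $\alpha_T$ tends to a finite limit $\alpha$ along the subsequence, and that $M(b_\infty)=e^\alpha$ $P_z$-a.s. Symmetrically, $M(-b_\infty)=e^{-\alpha}$ $P_y$-a.s. Hence
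\[
1=\EE_z[e^{b_\infty\xi_1}]\,\EE_y[e^{-b_\infty\xi_1}]=\EE_z[e^{b_\infty\xi_1}]\,\EE_z[e^{(1-b_\infty)\xi_1}].
\]
Both factors on the right are less than one by strict concavity, a contradiction. So $b_T\to0$, some $d_n$ is positive, and (a) holds.

\emph{Step 5: proof of (b).}
Write $b=b_{T+1}$, and drop the subscripts from $\alpha_T,d_T,\eta_T$. By \eqref{eq:step} and Jensen's inequality given $\omega$,
\[
e^\alpha=\EE_ze^{b\xi_{T+1}-dS_T}\geq\EE_ze^{\eta\kappa_1},
\qquad\text{and symmetrically}\qquad
e^{-\alpha}\geq\EE_ye^{-\eta\kappa_1}.
\]
If $\eta<0$, both right-hand sides exceed one by \eqref{eq:drift}. Thus $\eta\geq0$.

For an upper bound, use \eqref{eq:drift} and (a) to choose $\delta>0$ such that the event
\[
\mathcal E=\Bigl\{\kappa_1\leq-2\delta,\ \textstyle\int e^{\delta|x|}\theta(dx)\leq1/\delta\Bigr\}
\]
has positive $P_z$-probability. Below, $T$ is large and $C$ denotes constants independent of $T$. Put $g(t)=\max\{(e^{bt}-1)/b,-T^{1/4}\}$ and $\bar g=\EE[g(\xi_1)\mid\omega]$. By \eqref{eq:step} and $\log t\leq t-1$,
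\begin{align}
\alpha+dS_T\leq b\,\EE_z[\bar g\mid\F_T].
\label{eq:upper}
\end{align}
Since $b\leq1/2$, we have $g(t)\leq2e^{t/2}$, so $\EE_zg(\xi_1)^2\leq4+T^{1/2}$. The conditional expectation predicts $\bar g$ at least as well as the sample mean of the $g(\xi_i)$. Hence
\[
\EE_z\bigl(\EE_z[\bar g\mid\F_T]-\bar g\bigr)^2\leq5T^{-1/2}.
\]
Moreover, $g(t)\leq t+bt^2e^{b|t|}+T^{-1/4}t^2$, so $\bar g\leq\kappa_1+C(b+T^{-1/4})$ on $\mathcal E$. The variance $\kappa_2$ is bounded on $\mathcal E$. By Chebyshev's inequality, on a subset of $\mathcal E$ of positive probability we have both
\[
\EE_z[\bar g\mid\F_T]\leq\bar g+CT^{-1/4}
\qquad\text{and}\qquad
|S_T/T-\kappa_1|\leq T^{-1/4}.
\]
Evaluating \eqref{eq:upper} there gives
\[
\alpha\leq\eta S_T/T+Cb(b+T^{-1/4})\leq-\delta\eta+Cb(b+T^{-1/4}).
\]
Interchanging $y$ and $z$ gives a bound of the same form for $-\alpha$. Adding the two yields $\eta\leq Cb(b+T^{-1/4})$, and so
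\[
0\leq1-\frac{\lambda_T}{\lambda_{T+1}}\leq\frac{C(b_{T+1}+T^{-1/4})}{T}.
\]
The right side is $o(1/T)$, so $\lambda_T=T^{o(1)}$ and $b_T=O(T^{-1/4})$. The right side is therefore summable, and $\lambda_T$ increases to a finite limit $\lambda>0$. Finally, $\eta/b\to0$ gives $d=(b-\eta)/T\sim\lambda/T^2$.

\emph{Step 6: proof of (c).}
Take any pair. We have $b_TS_T\to\lambda\kappa_1$ almost surely. By martingale convergence, $L_T$ has a finite limit $P_z$-a.s., and $1/L_T$ has a finite limit $P_y$-a.s. So $a_T$ converges to a finite $a$, and $L_T\to e^{a+\lambda\kappa_1}\in(0,\infty)$ under both measures. The two measures are therefore equivalent on $\F_\infty$, with this limit as their density.
\end{proof}

From now on we assume (a)--(c). By (c), an almost sure statement about $\theta$ under one $P_z$ holds under all of them. Also by (c), $\kappa_1$ is nonconstant for an informative pair.

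\subsection{Expansion of the Martingale Identity}

Let $\mathcal P$ be the algebra of polynomials in finitely many moments of $\theta$. It contains all cumulants. Put $w=\int e^{-|x|^2}\theta(dx)>0$. For $F\in\mathcal P$, we can write $wF=\EE[Q\mid\omega]$, where $Q=e^{-|x_1|^2}q(x_2,\dots,x_n)$ for some polynomial $q$. By (a) and H\"older's inequality, $Q$ remains integrable when multiplied by any polynomial in finitely many $x_i$. This justifies all expectations below.

For $u\in V$, let $D_u$ differentiate a functional of $\theta$ at $t=0$ along the tilted distributions $\theta^{tu}(dx)\propto e^{t\ip ux}\theta(dx)$. The operator $D_u$ is linear in $u$, obeys the product rule, and maps $\mathcal P$ to itself. For $Q$ as above,
\begin{align}
D_v(wF)=\EE[QZ\mid\omega],\qquad Z:=\sum_{j\leq n}(\xi_j-\kappa_1).
\label{eq:D}
\end{align}

\begin{lemma}[Two Identities]\label{lem:identities}
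There are constants $\gamma\geq0$ and $s\in\RR$, common to all pairs, and constants $\gamma_v,t_v$ for each pair, such that
\begin{align}
\EE_z[D_v(wF)]&=\EE_z[wF\chi_v]\quad\forall\,F\in\mathcal P,
\qquad\text{where }\chi_v:=\gamma_v+\gamma\kappa_1+\tfrac\lambda2\kappa_2,
\label{eq:stein}\\
\kappa_3&=s\kappa_1+t_v\quad\text{almost surely.}
\label{eq:third}
\end{align}
\end{lemma}

\begin{proof}
For an uninformative pair, both identities hold with $\gamma_v=t_v=0$, whatever $\gamma$ and $s$. Fix an informative pair, and abbreviate $b,d,\alpha,\eta$ as in Step 5. Put $\kappa_0=1$ and
\[
\ell_j(F)=\EE_z[wF\kappa_j],\qquad \ell_D(F)=\EE_z[D_v(wF)].
\]
Fix $F$ and its $Q$, let $T\geq n$, and put $\Xi=b\xi_{T+1}-dS_T$. By \eqref{eq:step}, $\EE_z[Qe^\Xi]=e^\alpha\EE_zQ$.

We expand $e^\Xi$ to third order. The variable $|\Xi|$ is at most $b+Td=O(1/T)$ times a convex combination of the $|\xi_i|$. For small $\epsilon'>0$, part (a) gives $\sup_i\EE_z[|Q|e^{\epsilon'|\xi_i|}]<\infty$. By convexity, the remainder is therefore at most $\EE_z[|Q|\,\Xi^4e^{|\Xi|}]=O(T^{-4})$.

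To compute the other terms, write $\Xi=R-dZ$. Given $\omega$, the variable $R$ is independent of $(Q,Z)$, and its first three cumulants are
\[
\eta\kappa_1,\qquad (b^2+(T-n)d^2)\kappa_2,\qquad (b^3-(T-n)d^3)\kappa_3.
\]
These three coefficients and $d$ are all $O(\eta+T^{-2})$. Expand $\EE[Q\,\Xi^k\mid\omega]$ for $k\leq3$. Every term containing two or more of these four quantities has expectation $O(\eta^2+T^{-4})$. The quantities $nd^2$ and $Td^3$ are also $O(T^{-4})$. Using \eqref{eq:D}, we obtain, at each fixed $F$,
\begin{align}
-d\,\ell_D+(1-e^\alpha)\ell_0+\eta\,\ell_1+\frac{b^2+Td^2}{2}\,\ell_2+\frac{b^3}{6}\,\ell_3=O(\eta^2+T^{-4}).
\label{eq:expansion}
\end{align}

\emph{Order $T^{-2}$.}
Let $F_*=\kappa_1-\ell_0(\kappa_1)/\ell_0(1)$. Then $\ell_0(F_*)=0$ and $\ell_1(F_*)=\EE_z[wF_*^2]>0$. Since $\eta\to0$, evaluating \eqref{eq:expansion} at $F_*$ gives $\eta=O(T^{-2})$. So the error in \eqref{eq:expansion} is $O(T^{-4})$.

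Divide \eqref{eq:expansion} by $d$, and note that $(b^2+Td^2)/d\to\lambda$ and $b^3/d\to0$. Evaluating at $F_*$ shows that $\eta/d$ has a finite limit $\gamma\geq0$. This limit depends only on the weights. Evaluating at $F=1$ then shows that $(1-e^\alpha)/d$ has a finite limit $\gamma_v$. Passing to the limit at a general $F$ gives \eqref{eq:stein}.

\emph{Order $T^{-3}$.}
Since $b=Td+\eta$,
\[
\frac{b^2+Td^2-\lambda d}{d}=\frac{b\eta}{d}-(\lambda-\lambda_{T+1})-\eta.
\]
Both $b\eta/d$ and $\lambda-\lambda_{T+1}=\sum_{k>T}\eta_k$ equal $(\gamma\lambda+o(1))/T$. Hence $b^2+Td^2-\lambda d=o(T^{-3})$. Substituting \eqref{eq:stein} into \eqref{eq:expansion} now gives
\begin{align}
(1-e^\alpha-\gamma_vd)\,\ell_0+(\eta-\gamma d)\,\ell_1+\frac{b^3}{6}\,\ell_3=o(T^{-3}).
\label{eq:reduced}
\end{align}
Let $F=\kappa_3-s\kappa_1-t_v$ be the residual of $\kappa_3$ after projection on $1$ and $\kappa_1$ in $L^2(w\,dP_z)$. Then $\ell_0(F)=\ell_1(F)=0$ and $\ell_3(F)=\EE_z[wF^2]$. Since $b\sim\lambda/T$, equation \eqref{eq:reduced} forces $F=0$ almost surely, which is \eqref{eq:third}.

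Finally, $\ell_3(F_*)=s\,\ell_1(F_*)$. Evaluating \eqref{eq:reduced} at $F_*$ gives $s=-6\lim(\eta-\gamma d)/b^3$, which depends only on the weights.
\end{proof}

\subsection{The Report Distribution in a State}

We use two classical facts about distributions on the line; see \citet[Chapter 7]{Lukacs1970}. First, a moment generating function that agrees near zero with an entire function is finite and agrees with that function everywhere. Second, if a characteristic function is the exponential of a polynomial, the polynomial has degree at most two \citep{Marcinkiewicz1939}. Both facts extend to $V$ by taking one-dimensional projections.

\begin{lemma}[Gaussian or Poisson]\label{lem:shape}
We have $s\geq0$. If $s=0$, then $\theta$ is almost surely a possibly degenerate normal distribution $N(m,\Sigma)$. If $s=c^2$ with $c>0$, there is a nonrandom $x^\circ\in V$ such that, almost surely, $\theta$ is the law of $x^\circ+c\sum_{A\in\A}N_A\Pi\one_A$ for independent $N_A\sim\mathrm{Poisson}(r_A)$ and some $r\in\RR_+^\A$.
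\end{lemma}

\begin{proof}
Suppose $\Phi\in\mathcal P$ vanishes almost surely. For any pair, \eqref{eq:stein} with $F=\Phi D_v\Phi$ reads $\EE_z[w(D_v\Phi)^2]=0$. By linearity, $D_u\Phi=0$ almost surely for each $u\in V$.

Let $\psi(u)=\log\int e^{\ip ux}\theta(dx)$, which is analytic near zero. The operator $D_u$ takes a derivative of $\psi$ at zero to its further derivative in direction $u$. Applying the previous paragraph repeatedly to \eqref{eq:third} shows that, almost surely,
\begin{align}
\partial_v^3\psi=s\,\partial_v\psi+t_v\qquad\text{near zero, for every pair.}
\label{eq:pde}
\end{align}
Fix $z$ and use coordinates on $V$ in the basis $(e_y-e_z)_{y\neq z}$. If $s=0$, then \eqref{eq:pde} makes $\psi$ a polynomial, so $\theta$ is normal.

Suppose $s\neq0$. Let $c$ be a complex square root of $s$, taken positive if $s>0$. Define $x^\circ$ by $\ip{x^\circ}{v}=-t_v/s$ on the basis vectors, and put $\tilde\psi(u)=\psi(u)-\ip{x^\circ}{u}$. In each coordinate, $\tilde\psi$ solves $f'''=c^2f'$. It is therefore a linear combination of the functions
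\[
e^{c\ip\zeta u},\qquad \zeta\in\{-1,0,1\}^\Y,\quad\zeta(z)=0.
\]
Suppose $\zeta(y)=1$ and $\zeta(y')=-1$, and take $v=e_y-e_{y'}$. The operator $\partial_v^3-s\partial_v$ multiplies this exponential by $6c^3$. By \eqref{eq:pde} and linear independence, its coefficient is zero. Every remaining nonzero $\zeta$ differs by a constant from exactly one $\one_A$ with $A\in\A$. Since $\tilde\psi(0)=0$,
\begin{align}
\tilde\psi(u)=\sum_{A\in\A}r_A\bigl(e^{c\ip{\one_A}u}-1\bigr)
\label{eq:cgf}
\end{align}
for some coefficients $r_A$. The right side is entire, so \eqref{eq:cgf} holds on all of $V$.

If $s<0$, then $\tilde\psi$ is bounded and convex, hence zero. This makes $\kappa_1$ constant for every pair, a contradiction. So $c>0$ and the $r_A$ are real. The quantity $\ip{\one_B}{\Pi\one_A}$ has a unique and positive maximum over $B$, attained at $B=A$. Thus the term of $A$ dominates \eqref{eq:cgf} along $u=t\Pi\one_A$ as $t\to\infty$, unless $r_A=0$. A convex function has an affine lower bound, so $r_A\geq0$. Then \eqref{eq:cgf} identifies $\theta$ as claimed.
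\end{proof}

\subsection{Proof of Theorem~\ref{thm:agents}: The Prior}\label{app:prior}

By Lemma~\ref{lem:shape}, $\theta$ is described by a finite-dimensional parameter, $p=(m,\Sigma)$ or $p=r$. Tilting by $u$ maps $(m,\Sigma)$ to $(m+\Sigma u,\Sigma)$ and maps $r$ to $r^{cu}$. So $D_v$ acts on functions of $p$ as the vector field
\[
\ip{\Sigma v}{\nabla_m}
\qquad\text{or}\qquad
c\sum_A\ip{\one_A}v\,r_A\,\partial_{r_A}.
\]

\emph{Smooth test functions.}
We first show that
\begin{align}
\EE_z[D_vf(p)]=\EE_z[f(p)\chi_v]\qquad\text{for all smooth, compactly supported }f.
\label{eq:smooth}
\end{align}
The map $p\mapsto\psi$ is affine and injective. This has two consequences. First, $p$ is an affine function of finitely many cumulants throughout the parametric family, so \eqref{eq:stein} applies to polynomials in $p$. Second, since $|\psi(u)|\leq\log\int e^{\epsilon|x|}d\theta$ for $|u|\leq\epsilon$, we have $|p|\leq C(1+\log\int e^{\epsilon|x|}d\theta)$.

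Put $\tilde w=\int e^{-|x|^2/2}d\theta$. By (a), $\EE_z[\tilde we^{\epsilon'|p|}]<\infty$ for some $\epsilon'>0$. Also $w+|D_vw|\leq C\tilde w(1+|p|)$. The tempered distribution
\[
f\mapsto\EE_z[D_v(wf)-wf\chi_v]
\]
therefore has a real-analytic Fourier transform. By \eqref{eq:stein} for polynomials, all derivatives of this transform vanish at zero, so the distribution is zero. In both families, $w$ extends to a smooth positive function of $p$ on a neighborhood of the closed parameter set. Replacing $f$ by $f/w$ gives \eqref{eq:smooth}.

\emph{The Gaussian case.}
Fix $z$, and define $g\in V$ by $\ip vg=-\gamma_v$ for $v=e_y-e_z$. By \eqref{eq:h}, $\chi_v=\ip{v}{\gamma m-g-\lambda h_z(\Sigma)}$. Apply \eqref{eq:smooth} to products of a function of $m$ and a function of $\Sigma$. It follows that the identity holds conditionally on almost every $\Sigma$. Taking Fourier transforms, the conditional characteristic function $\varphi$ of $m$ satisfies
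\[
\gamma\nabla\varphi(t)=\bigl(i(g+\lambda h_z(\Sigma))-\Sigma t\bigr)\varphi(t)
\]
on $V$, in the sense of distributions.

If $\gamma=0$, then $\Sigma=0$, because $\varphi$ is continuous and nonzero near zero. The agent is then deterministic. If $\gamma>0$, the only solution with $\varphi(0)=1$ gives
\begin{align}
m\mid(Y=z,\Sigma)\ \sim\ N\bigl((g+\lambda h_z(\Sigma))/\gamma,\ \Sigma/\gamma\bigr).
\label{eq:normalprior}
\end{align}
By \eqref{eq:h}, $\EE_z[e^{\lambda\ip vm}\mid\Sigma]=e^{\lambda\ip vg/\gamma}$, which does not depend on $\Sigma$. So (c) shows that $\Sigma$ is independent of $Y$, and that \eqref{eq:normalprior} holds for every answer with the same $g$. The variables $\frac{\lambda}{1+\gamma}(x_i-g/\gamma)$ are thus distributed, jointly with $Y$, as the signals of a Gaussian agent with
\[
G=\frac{\lambda^2}{\gamma(1+\gamma)}\Sigma,\qquad\rho=\frac1{1+\gamma}.
\]
That agent reports $\Pr(Y=\cdot\mid x_i)=\nu_i$, so it is equivalent to ours.

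\emph{The Poisson case.}
Put $\beta=\gamma-\lambda c/2$ and $\beta'=\gamma+\lambda c/2>0$, and define $B_y$ with these values. Fix $z$. For $v=e_y-e_z$,
\[
\kappa_1=\ip v{x^\circ}+c\sum_A\ip{\one_A}v\,r_A,\qquad
\kappa_2=c^2\sum_A\ip{\one_A}v^2\,r_A.
\]
Since $\ip{\one_A}v^2=\ip{\one_A}v\,(1-2\one_A(z))$, the difference $\chi_v-D_vB_z$ is a constant $C_v$.

Define the locally finite measure $H(dr)=e^{B_z(r)}P_z(dr)$. Applying \eqref{eq:smooth} to $fe^{B_z}$ gives $\int D_vf\,dH=C_v\int f\,dH$. Hence $I(t)=\int f(r^{tcv})H(dr)$ solves $I'=C_vI$ for every smooth, compactly supported $f$. These directions $v$ form a basis of $V$, so $H$ satisfies \eqref{eq:homogeneous} for some $\sigma$. Moreover, $B_z-B_y-\lambda\kappa_1$ is constant. By (c), $P_y(dr)=Z_y^{-1}e^{-B_y(r)}H(dr)$ for every $y$, with $0<Z_y<\infty$.

It remains to show that $\beta>0$. Suppose $\beta\leq0$, and let $(y,z)$ now be any informative pair. Then
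\[
B_y(r^v)\leq B_y(r)\qquad\text{and}\qquad B_z(r^{-v})\leq B_z(r).
\]
Since $\xi_1$ is nonconstant, some $r_A$ with $\ip{\one_A}v\neq0$ is positive on a set of positive $H$-measure. One of the two inequalities is strict on that set, because $\beta'>0$. Applying \eqref{eq:homogeneous} to $e^{-B_y}$ and $e^{-B_z}$ gives $e^{-\ip\sigma v}\geq1$ and $e^{\ip\sigma v}\geq1$, one of them strictly. This is impossible.

Thus $(\beta,\beta',H)$ defines a counting agent, and $(Y,x_1,x_2,\dots)$ can be realized from its counts by $x_i=x^\circ+c\sum_AN_{iA}\Pi\one_A$. By \eqref{eq:softmax}, its report in run $i$ is a function of $x_i$. That report therefore equals $\Pr(Y=\cdot\mid x_i)=\nu_i$, and the two agents are equivalent. \qed

\subsection{Proofs of Theorem~\ref{thm:weights} and the Corollaries}\label{app:weights}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
By Theorem~\ref{thm:agents}, the weights are $1$, $T$, \eqref{eq:kish}, or \eqref{eq:log}. The first three correspond to a constant $\varrho$. For the last, the substitution $\varrho=1/(1+t)$ gives
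\[
\frac Tc\int_\beta^{\beta'}\frac{dt}{T+t}
=\frac1{\log(\overline\rho/\underline\rho)}\int_{\underline\rho}^{\overline\rho}\frac{T}{1+(T-1)\varrho}\,\frac{d\varrho}{\varrho}.
\]
Every such sequence is attained under Assumption~\ref{ass:interior}. This is clear for the weights $1$ and $T$. For the others, take a Gaussian agent with $G=\Pi$ or a counting agent with $H$ equal to Lebesgue measure.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extrapolation}]
Put $X=1/(1+\varrho)$. Then
\[
\lambda_2=2\,\EE X,\qquad
\lambda_T=\EE\left[\frac{TX}{T-1-(T-2)X}\right],\qquad
\lambda_\infty=\EE\left[\frac X{1-X}\right].
\]
Treat a constant $\varrho$ as an interval of length zero. The mean $\EE X$ is continuous and strictly decreasing in each endpoint, and it tends to $1$ as $\underline\rho\to0$. So for each $\overline\rho\in[\rho,1]$, exactly one $\underline\rho\in(0,\rho]$ gives the prescribed $\lambda_2$. This $\underline\rho$ is continuous and strictly decreasing in $\overline\rho$. The Bayes-plausible sequences correspond to $\overline\rho\in[\rho,1)$.

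These intervals are nested. The distribution functions of uniform laws on nested intervals cross once, and a monotone change of variable preserves this. Raising $\overline\rho$ is therefore a nontrivial mean-preserving spread of $X$. The integrands for $3\leq T\leq\infty$ are strictly convex, so each of these weights is strictly increasing in $\overline\rho$. This proves (i) and (ii).

The excluded endpoint $\overline\rho=1$ is \eqref{eq:log} with $\beta=0$ and $\beta'=\beta^*$, whose limit in $T$ is $\Lambda$. Continuity gives (iii). As $\rho\to0$, the defining equation forces $\beta^*\to\infty$ and gives $\rho\log(1+\beta^*/2)=\log2+O(1/\beta^*)$. Hence $1/\rho=O(\log\beta^*)$ and $\log(1+\beta^*/2)=(\log2)/\rho+o(1)$. So $\beta^*\sim2^{1+1/\rho}$, and the asymptotic formula follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Equivalent agents have the same distribution of $\theta$. Consider a Gaussian or counting agent that is not deterministic, so that $\theta$ is nondegenerate with positive probability. Each nondegenerate $\theta$ has infinite support, which rules out a finite signal space.

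No nondegenerate $\theta$ has positive prior probability, which rules out a countable state space. In the Gaussian case, this is because the mean of $\theta$ is atomless given $G\neq0$. In the counting case, an atom of $H$ at $r\neq0$ would give uncountably many atoms $r^u$ by \eqref{eq:homogeneous}, contradicting $Z_y<\infty$. Theorem~\ref{thm:agents} now gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exclusions}}\label{app:exclusions}

\begin{proof}
\emph{Necessity.}
Let $\nu\neq\nu'$ be interior reports of positive probability, and let $p(\omega)$ and $p'(\omega)$ be their probabilities given the state. Choose $y,z$ with $c:=\log\frac{\nu(y)\nu'(z)}{\nu(z)\nu'(y)}>0$. Applying \eqref{eq:pool} to the histories $(\nu,\dots,\nu)$ and $(\nu',\dots,\nu')$ and subtracting gives
\[
e^{c\lambda_T}=\frac{\EE_y[p^T]\,\EE_z[(p')^T]}{\EE_z[p^T]\,\EE_y[(p')^T]}.
\]
Draw independent states $\omega_y\sim P_y$ and $\omega_z\sim P_z$. Then $U=p(\omega_y)p'(\omega_z)$ and $W=p(\omega_z)p'(\omega_y)$ satisfy \eqref{eq:moments}. They are finitely supported if $\Omega$ is finite.

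\emph{Sufficiency.}
Let the state be $(Y,K,p)$. The hunch $K$ is uniform on $\Y$ and independent of $Y$. The variable $p$ has the law of $U$ if $K=Y$ and the law of $W$ otherwise. With probability $p$ a run observes ``the hunch is $K$,'' and otherwise it observes ``the answer is $Y$.''

After any signal of the second kind, both the pool and the Bayesian aggregate are the point mass at $Y$. After $T$ observations of the hunch $k$, the aggregate is proportional to
\[
\nu_0(y)\bigl(\EE[U^T]/\EE[W^T]\bigr)^{\one\{y=k\}}.
\]
The case $T=1$ gives $|\Y|$ distinct interior reports. Comparison with that case gives \eqref{eq:pool} with the weights \eqref{eq:moments}. The state space is finite if $U$ and $W$ are finitely supported.

\emph{Finite lists.}
We use discrete versions of the lognormal distribution. Put $\lambda_0=0$ and $\lambda_1=1$. As $t\to\infty$, the matrix $\Gamma=(t^{-(T-k)^2})_{0\leq T,k\leq n}$ tends to the identity. For large $t>1$, the vectors
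\[
f=\Gamma^{-1}(e^{\lambda_0},\dots,e^{\lambda_n})^\top,\qquad f'=\Gamma^{-1}\one
\]
therefore have positive entries. Let $U$ and $W$ take the value $t^{2(k-n)}$ with probabilities $f_kt^{-k^2}$ and $f'_kt^{-k^2}$, respectively, for $k=0,\dots,n$. These probabilities sum to $(\Gamma f)_0=1$ and $(\Gamma f')_0=1$. For $T\leq n$,
\[
\EE[U^T]=t^{T^2-2nT}e^{\lambda_T},\qquad \EE[W^T]=t^{T^2-2nT}.
\]
So \eqref{eq:moments} begins with the prescribed weights.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arieli et~al.(2018)]{Arieli2018}
I.~Arieli, Y.~Babichenko, and R.~Smorodinsky. Robust forecast aggregation. \emph{Proceedings of the National Academy of Sciences}, 115(52), 2018.

\bibitem[Bara(2026)]{Bara2026}
M.~Bara. Epistemic Sybil resistance: Multiplying AI agents without multiplying evidence. arXiv:2609.01873, 2026.

\bibitem[Bartlett et~al.(2013)]{Bartlett2013}
P.~Bartlett, P.~Gr\"unwald, P.~Harremo\"es, F.~Hedayati, and W.~Kot{\l}owski. Horizon-independent optimal prediction with log-loss in exponential families. \emph{Conference on Learning Theory}, 2013. arXiv:1305.4324.

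\bibitem[Bay and Yearick(2026)]{BayYearick2026}
Y.~Y. Bay and K.~A. Yearick. When more sampling hurts: The modal ceiling and correlation ceiling of test-time scaling. arXiv:2606.28661, 2026.

\bibitem[Chen et~al.(2026)]{Chen2026}
Z.~Chen, C.~Peng, and W.~Tang. Prior-agnostic robust forecast aggregation. arXiv:2604.24517, 2026.

\bibitem[Dawid et~al.(1995)]{Dawid1995}
A.~P. Dawid, M.~H. DeGroot, and J.~Mortera. Coherent combination of experts' opinions. \emph{Test}, 4:263--313, 1995.

\bibitem[Diaconis and Ylvisaker(1979)]{DiaconisYlvisaker1979}
P.~Diaconis and D.~Ylvisaker. Conjugate priors for exponential families. \emph{Annals of Statistics}, 7(2):269--281, 1979.

\bibitem[French(1981)]{French1981}
S.~French. Consensus of opinion. \emph{European Journal of Operational Research}, 7:332--340, 1981.

\bibitem[Genest(1984)]{Genest1984}
C.~Genest. A characterization theorem for externally Bayesian groups. \emph{Annals of Statistics}, 12(3):1100--1105, 1984.

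\bibitem[Kahn(2004)]{Kahn2004}
J.~M. Kahn. A generative Bayesian model for aggregating experts' probabilities. \emph{Uncertainty in Artificial Intelligence}, 2004. arXiv:1207.4144.

\bibitem[Kish(1965)]{Kish1965}
L.~Kish. \emph{Survey Sampling}. Wiley, 1965.

\bibitem[Lichtendahl et~al.(2017)]{Lichtendahl2017}
K.~C. Lichtendahl Jr., Y.~Grushka-Cockayne, V.~R.~R. Jose, and R.~L. Winkler. Bayesian ensembles of binary-event forecasts: When is it appropriate to extremize or anti-extremize? arXiv:1705.02391, 2017.

\bibitem[Lukacs(1970)]{Lukacs1970}
E.~Lukacs. \emph{Characteristic Functions}. Second edition, Griffin, 1970.

\bibitem[Marcinkiewicz(1939)]{Marcinkiewicz1939}
J.~Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. \emph{Mathematische Zeitschrift}, 44:612--618, 1939.

\bibitem[Satop\"a\"a et~al.(2014)]{Satopaa2014}
V.~A. Satop\"a\"a, J.~Baron, D.~P. Foster, B.~A. Mellers, P.~E. Tetlock, and L.~H. Ungar. Combining multiple probability predictions using a simple logit model. \emph{International Journal of Forecasting}, 30(2):344--356, 2014.

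\bibitem[Smolin and Wilder(2026)]{SmolinWilder2026}
A.~Smolin and B.~Wilder. Bayesian intelligence from the outside. arXiv preprint, September 2026.

\bibitem[Stein(1981)]{Stein1981}
C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem[Tammet et~al.(2026)]{Tammet2026}
T.~Tammet, P.~J\"arv, and D.~Draheim. Every pooling rule has its world: Matching probability combination rules to situations and stakes. arXiv:2608.11275, 2026.

\end{thebibliography}

\end{document}
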